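\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Design Sensitivity and the Cost of Flexible Weights\\ in Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design sensitivity is the amount of unmeasured confounding that a true effect can withstand in a very large study. Huang, Soriano and Pimentel computed it for a given asymptotically normal weighted estimator. We find the largest design sensitivity that any valid analysis can guarantee, and we attain it with one test that is valid in finite samples and needs no outcome model. If the propensity score model has log-size about $cn$, the optimum solves an estimating equation in which the model acts as an extra confounder carrying $c$ nats of information about treatment and outcome. The sharp identification bound is therefore attainable with every model of log-size $o(n)$, and this range cannot be enlarged. For any fixed propensity score model, the same test has the optimal Bahadur slope and the optimal type II error exponent against every alternative. The results cover both the variance-based and the marginal sensitivity model.
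\end{abstract}

\section{Introduction}
A weighted comparison of treated and control units is persuasive only if its conclusion survives some unmeasured confounding. Design sensitivity (Rosenbaum, 2004) measures how much a true effect can survive once sampling error is negligible. Huang, Soriano and Pimentel (2023), hereafter HSP, brought this measure to weighting. Their main theorem concerns an asymptotically normal estimator with bias bound $\xi(\Gamma)$ at confounding level $\Gamma$. If the true effect is $\tau$, power tends to one below the root of $\xi(\Gamma)=\tau$ and to zero above it.

That theorem ranks analyses that someone has already proposed. It does not identify the best analysis, and it does not apply when the weights come from a model too rich for a normal approximation. It also cannot separate analyses with equal design sensitivities, and HSP close by asking for a theory of Bahadur efficiency for weighting.

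This paper makes three contributions. First, we determine the \emph{optimal design sensitivity} as a function of the size of the propensity score model (Theorem~\ref{thm:ds}). For models of log-size $cn$ it is the point where $\xi_c(\Gamma)$ reaches $\tau$, with $\xi_c$ a bias bound defined by an information constraint. One finite-sample valid test attains this value for every $c$, and no valid test can guarantee more. We do not assume that the weights can be estimated consistently.

Second, for an arbitrary fixed propensity score model, we find the best possible exponential rates for the $p$-value and for the type II error (Theorem~\ref{thm:power}). The same test attains both, at every $\Gamma$ and against every alternative. This provides the benchmark for Bahadur efficiency in weighted studies.

Third, we work out what the optimum implies for design. It can strictly exceed the design sensitivity that HSP obtain with the best possible augmentation. Under the marginal sensitivity model, a large propensity score model adds bias of exact order $c$. Under the variance-based model, unbounded weights can leave every valid test powerless.

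Section 2 gives the setting and reviews earlier work. Section 3 defines the test and states the main results. Section 4 treats two design choices, and Section 5 discusses limitations. Proofs are in the Appendix.

\section{Background}
\subsection{Setting, Notation, and Assumptions}
A \emph{study} is a law for $(X,U,Z,Y(0),Y(1))$. Here $X$ is an observed covariate in a standard Borel space $\cX$, $U$ is unobserved, and $Z$ is a binary treatment. We see $n$ independent copies of $(X,Z,Y)$, where $Y=Y(Z)$. The estimand is the effect on the treated, $\tau=\E[Y(1)-Y(0)\mid Z=1]$. Write
\[
S=\pi(X)=\Pr(Z=1\mid X),\qquad S^*=\Pr(Z=1\mid X,U),\qquad \bar\pi=\Pr(Z=1).
\]
The weight $w$ and the ideal weight $w^*$ are the odds of $S$ and $S^*$ multiplied by $(1-\bar\pi)/\bar\pi$. A subscript $0$ on $\E$ or $\var$ denotes conditioning on $Z=0$, so $\E_0w=1$ and $\E_0(w^*\mid X)=w$.

\begin{assumption}[Ignorability and Overlap]\label{as:1}
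$Z$ is independent of $(Y(0),Y(1))$ given $(X,U)$, and $0<S^*<1$.
\end{assumption}

\begin{assumption}[Outcomes]\label{as:2}
The potential outcomes lie in a closed interval $\cY\subseteq\mathbb R$ and have second moments at most a known constant $B$. There are points $y_1<y_0$ in $\cY$ with $y_0^2,y_1^2<B$.
\end{assumption}

Some tail restriction is needed for any uniformly valid test about a mean (Bahadur and Savage, 1956).

\begin{assumption}[Propensity Score Model]\label{as:3}
The function $\pi$ belongs to a known nonempty class $\Pi_n$ of Borel maps $\cX\to\cS\cap(0,1)$, where $\cS\subseteq[0,1]$ is a fixed compact interval. For each $m$, the set $\{(x_i,\pi(x_i))_{i\le m}:x_i\in\cX,\ \pi\in\Pi_n\}$ is analytic.
\end{assumption}

The last requirement only ensures measurability. It holds for every class with a jointly Borel parametrization by a Polish space. Taking $\cS=[0,1]$ permits unbounded weights.

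\subsection{Review: Sensitivity Models for Weighting}
A sensitivity model limits how far $S^*$ can be from $S$. We allow a pointwise limit, an average limit, or both.

\begin{assumption}[Sensitivity Model]\label{as:4}
At level $\Gamma$, the pair $(S,S^*)$ satisfies a \emph{band} and a \emph{budget}:
\begin{equation}\label{eq:model}
l(S)\le S^*\le u(S),\qquad \E f(S^*,S)\le b(\text{law of }S).
\end{equation}
The functions $l,u:\cS\to[0,1]$ are continuous, with $l(s)\le s\le u(s)$. The function $f:[0,1]\times\cS\to[0,\infty]$ is continuous, and $f(t,s)$ is convex in $t$, finite for $0<t<1$, and zero exactly when $t=s$. The functional $b$ is finite, nonnegative and weakly continuous. All four may depend on $\Gamma$, and the set of laws satisfying \eqref{eq:model} grows with $\Gamma$.
\end{assumption}

A \emph{null study} at level $\Gamma$ satisfies Assumptions \ref{as:1}--\ref{as:4} and has $\tau\le0$. A $p$-value $p$ is \emph{valid} if $\Pr(p\le\alpha)\le\alpha$ for every null study and every $\alpha\in(0,1)$. A \emph{favorable situation} is a study satisfying Assumptions \ref{as:1} and \ref{as:2} with $S^*=S\in\cS$ and $\tau>0$. The \emph{power} is $\Pr(p\le\alpha)$ in that situation.

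\subsection{Example: The Variance-Based Model}
Huang and Pimentel (2025) require $\var_0(w^*)\le\var_0(w)/(1-R^2)$. Since $\E_0(w^*\mid X)=w$, this is equivalent to
\begin{equation}\label{eq:vbm}
\E_0(w^*-w)^2\le\frac{R^2}{1-R^2}\,\var_0(w).
\end{equation}
This is \eqref{eq:model} with $l=0$, $u=1$ and
\begin{equation}\label{eq:vbmfb}
f(t,s)=\frac{(t-s)^2}{(1-t)(1-s)^2},\qquad
b=\frac{R^2}{1-R^2}\left\{\E\frac{S^2}{1-S}-\frac{(\E S)^2}{1-\E S}\right\}.
\end{equation}
Assumption \ref{as:4} holds when $1\notin\cS$, that is, when the weights are bounded. Theorem~\ref{thm:trim} shows that this condition cannot simply be dropped.

\subsection{Example: The Marginal Model}
Tan (2006) and Zhao et al.\ (2019) require $\Lambda^{-1}\le w^*/w\le\Lambda$. This is the band with $l(s)=s/\{s+\Lambda(1-s)\}$ and $u(s)=\Lambda s/(\Lambda s+1-s)$. The budget is made vacuous by taking $f=|t-s|$ and $b=1$. Here $\cS=[0,1]$ is allowed.

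\subsection{From Design Sensitivity to Optimal Design Sensitivity}
One way to improve on HSP is to use a sharp bias bound. Dorn and Guo (2023) and Dorn et al.\ (2025) derive and estimate sharp bounds in the marginal model, and Zhang and Zhao (2022) do so in an average-case model. The closest optimality result is that of Yadlowsky et al.\ (2022). Under Rosenbaum's model, their test has the best possible design sensitivity against Gaussian alternatives. All of these procedures are justified asymptotically, and they reach the sharp bound when nuisance functions are estimated well enough. At the other extreme, no valid test has nontrivial power if $X$ is continuous and the propensity score is unrestricted (Robins and Ritov, 1997; Shah and Peters, 2020). Theorem~\ref{thm:ds} describes the range between these extremes.

Bahadur slopes of sensitivity analyses have been computed for matched designs (Rosenbaum, 2015; Heng et al., 2024). For a general i.i.d.\ null hypothesis, Ram and Ramdas (2026) express the optimal slope as a limit of $n$-sample divergences and attain it with a test built for the given alternative; see also Degenne and Serr\'e (2026). For weighted studies, Theorem~\ref{thm:power} gives a formula involving one observation and a test that does not know the alternative.

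\section{Optimal Design Sensitivity for Weighted Studies}
\subsection{A Sensitivity Analysis That Is Valid in Finite Samples}
A rich model contains functions that oscillate so quickly that their values at the sampled points look random. We therefore work with laws in which $S$ need not be a function of $X$.

An \emph{explanation} at level $\Gamma$ is a law $Q$ for $(X,S,S^*,Z,Y(0),Y(1))$ with $X\in\cX\cup\{*\}$, $S\in\cS$ and $S^*\in[0,1]$ that satisfies Assumption \ref{as:2}, condition \eqref{eq:model}, and
\[
\E(S^*\mid X,S)=S,\qquad \Pr(Z=1\mid X,S,S^*,Y(0),Y(1))=S^*.
\]
The extra point $*$ stands for a covariate value left unspecified. An explanation is \emph{null} if $\E[Z\{Y(1)-Y(0)\}]\le0$. Every null study yields a null explanation. We write $Q^\circ$ for the law of $(X,Z,Y)$, $Q^+$ for the law of $(X,S,Z,Y)$, and $\tau(Q)$ for the effect on the treated.

A finite list of pairs $(x_i,s_i)$ is \emph{fittable} if, for every $\eps>0$, there are $\pi\in\Pi_n$ and points $x_i'\in\cX$ with $|\pi(x_i')-s_i|<\eps$ for all $i$, where $x_i'=x_i$ unless $x_i=*$. Given the data, a pair $(s,Q)$ with $s\in\cS^n$ is \emph{admissible} if two conditions hold:
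\begin{enumerate}
\item $Q$ is a null explanation at level $\Gamma$ with $X\ne*$.
\item The list $(X_i,s_i)_{i\le n}$, extended by any finitely many pairs $(*,t)$ with $t$ in the support of $S$ under $Q$, is fittable.
\end{enumerate}

By the Borel isomorphism theorem we may regard $\cX$ as a compact metric space. Let $\bar\cY$ be the closure of $\cY$ in $[-\infty,\infty]$. Fix Lipschitz functions $g_1=0,g_2,g_3,\dots$ that are dense among the continuous functions on the compact metric space $\cX\times\cS\times\{0,1\}\times\bar\cY$. Define
\begin{align}
T_n&=\inf_{(s,Q)\text{ admissible}}\ \sup_{j\ge1}\left\{\sum_{i=1}^ng_j(X_i,s_i,Z_i,Y_i)-n\log\E_{Q}\,e^{g_j(X,S,Z,Y)}-j\log2\right\},\label{eq:T}\\
p_n&=\min\{1,\,ne^{-T_n}\}.\notag
\end{align}
This is a universal likelihood ratio test in the tradition of Hoeffding (1965) and Zeitouni and Gutman (1991). The difference is that a candidate propensity score is appended to each observation before the fit is judged.

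\begin{lemma}[Validity]\label{lem:valid}
The statistic $p_n$ is universally measurable. For every $n$, every $\alpha\in(0,1)$ and every null study, $\Pr(p_n\le\alpha)\le\alpha/n$.
\end{lemma}

\subsection{The Optimal Design Sensitivity}
Let $N_n(\eps)$ be the largest, over $x_1,\dots,x_n$, of the $\eps$-covering number of $\Pi_n$ in the distance $n^{-1}\sum_i|\pi(x_i)-\pi'(x_i)|$. The \emph{entropy rate} of the models is
\[
\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\ n^{-1}\log N_n(\eps).
\]
It is zero for logistic regression with $o(n)$ regressors (van der Vaart and Wellner, 1996, Theorem 2.6.7). It is also zero for a H\"older ball of any positive smoothness on a cube of any fixed dimension. For logistic regression on an unknown set of $k_n=o(n)$ out of $d_n$ regressors, it is at most $\limsup n^{-1}\log\binom{d_n}{k_n}$.

Fix a favorable situation with observed law $P$, propensity score $\pi$ and effect $\tau$. Let $\cI(Q)$ be the conditional mutual information, in nats, between $S$ and $(Z,Y)$ given $X$. Define
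\begin{align}
\xi_c(\Gamma)&=\sup\{\tau-\tau(Q):\ Q\text{ an explanation at level }\Gamma,\ Q^\circ=P,\ \cI(Q)\le c\},\label{eq:xi}\\
\Gamma^*(c)&=\inf\{\Gamma:\ \xi_c(\Gamma)\ge\tau\}.\notag
\end{align}
An infimum over no values of $\Gamma$ means the upper end of the range of $\Gamma$.

\begin{theorem}[Optimal Design Sensitivity]\label{thm:ds}
Let $0\le c<\infty$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that the models $\Pi_n$ have entropy rate at most $c$ and that $\Gamma<\Gamma^*(c)$. Then $\liminf(-n^{-1}\log p_n)>0$ almost surely, so the power of $p_n$ tends to one.
\item[(b)] Suppose that $\pi\in\Pi_n$ and $\Gamma>\Gamma^*(0)$. Then every valid $p$-value has power at most $\alpha$, and $p_n$ has power at most $\alpha/n$.
\item[(c)] Suppose that the law of $X$ has no atoms. Then there are finite models $\Pi_n\ni\pi$ with $\log|\Pi_n|\le cn+o(n)$ such that, for every $\Gamma>\Gamma^*(c)$, all valid $p$-values have power at most $\alpha+o(1)$ and the power of $p_n$ tends to zero.
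\end{enumerate}
\end{theorem}

If $\cI(Q)=0$ and $Q^\circ=P$, then $S=\E(Z\mid X,S)=\E(Z\mid X)=\pi(X)$. Thus $\xi_0$ is the sharp bias bound. By parts (a) and (b), for every correctly specified sequence of models with entropy rate zero, $p_n$ has design sensitivity $\Gamma^*(0)$. Even knowing $\pi$ would not allow a larger one.

By parts (a) and (c), $\Gamma^*(c)$ is exactly the best design sensitivity that can be guaranteed over models of entropy rate $c$. A search among $e^{cn}$ candidate scores can find one that shares $c$ nats per observation with $(Z,Y)$ by chance, but no more. A valid test must allow for that candidate being the true score.

\subsection{Power and Bahadur Efficiency}
Now let $\Pi_n=\Pi$ be fixed, with no restriction on its size. Call a law for $(X,S)$ \emph{imitable} if every finite i.i.d.\ sample from it is almost surely fittable. This adapts the almost sure shattering of Talagrand (1987). Let $\cN_\Gamma$ be the set of laws $Q^\circ$ as $Q$ ranges over the null explanations at level $\Gamma$ in which $(X,S)$ has an imitable law. For any law $P$ of $(X,Z,Y)$ on $\cX\times\{0,1\}\times\cY$, put
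\[
K(P,\Gamma)=\inf_{R\in\cN_\Gamma}\KL(P\|R),\qquad H(P,\Gamma)=\inf_{R\in\cN_\Gamma}\KL(R\|P).
\]

\begin{theorem}[Optimal Power of a Sensitivity Analysis]\label{thm:power}
Let the data be drawn from any $P$, and let $p_n'$ be any sequence of valid $p$-values.
\begin{enumerate}
\item[(a)] Almost surely,
\[
\limsup\,(-n^{-1}\log p_n')\ \le\ K(P,\Gamma)=\lim\,(-n^{-1}\log p_n).
\]
\item[(b)] For every $\alpha\in(0,1)$,
\[
\limsup\,\{-n^{-1}\log\Pr(p_n'>\alpha)\}\ \le\ H(P,\Gamma)=\lim\,\{-n^{-1}\log\Pr(p_n>\alpha)\}.
\]
\item[(c)] Let $\Gamma^*_\Pi=\inf\{\Gamma:P\in\cN_\Gamma\}$. Below $\Gamma^*_\Pi$, both $K$ and $H$ are positive. Above it, $\Pr(p_n'\le\alpha)\le\alpha$ and $\Pr(p_n\le\alpha)\le\alpha/n$.
\end{enumerate}
\end{theorem}

So $p_n$ has the largest possible Bahadur slope, $2K$, and the fastest possible exponential decay of the type II error. Its design sensitivity $\Gamma^*_\Pi$ is optimal for the particular model $\Pi$, however large that model is. The upper bounds in (a) and (b) use the classical change-of-measure arguments of Bahadur, Raghavachari and Stein. The work lies in identifying $\cN_\Gamma$ and in attaining the bounds.

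\subsection{Optimal Design Sensitivity in the Variance-Based Model}
For a weighted estimator augmented with a square-integrable outcome model $g$, possibly $g=0$, HSP obtain the design sensitivity $a_g^2/(1+a_g^2)$, where
\[
a_g^2=\frac{\tau^2}{\var_0(w)\,\var_0(Y-g)\,\{1-\mathrm{cor}(w,Y-g\mid Z=0)^2\}}.
\]

\begin{theorem}[Optimal Design Sensitivity for the Variance-Based Model]\label{thm:vbm}
Let $1\notin\cS$, and let $\cY$ be bounded with $B\ge\max_{\cY}y^2$. Put $m(X)=\E_0(Y\mid X)$ and $\sigma^2=\E_0(Y-m)^2$, and suppose that $\sigma^2$ and $\var_0(w)$ are positive. At entropy rate zero, the optimal design sensitivity is $a_*^2/(1+a_*^2)$, read as $1$ if $a_*^2=\infty$, where
\[
a_*^2=\frac1{\var_0(w)}\ \sup_{\lambda\ge0,\ q}\Big\{2\lambda\tau-\E_0\big[(\lambda Y-q(X))^2-(q(X)-\lambda Y-w)_+^2\big]\Big\}
\]
and $q$ ranges over bounded Borel functions. For every $g$,
\[
a_g^2\ \le\ \frac{\tau^2}{\sigma^2\var_0(w)}\ \le\ a_*^2.
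\]
The second inequality is strict if and only if $\tau(Y-m)/\sigma^2<-w$ with positive probability among the controls.
\end{theorem}

The middle term is what perfect augmentation achieves, and it corresponds to the bound of Chernozhukov et al.\ (2021). The further gain arises because ideal weights cannot be negative. Zhang and Zhao (2022) use the same kind of constraint in their model, and our optimizer has the same truncated linear form as theirs.

\subsection{Optimal Design Sensitivity in the Marginal Model}
Here $\xi_0$ is the bound of Dorn and Guo (2023), which we record for later use.

\begin{proposition}[Sharp Bias Bound]\label{prop:msm}
Suppose that $B\ge\Lambda\,\E Y(0)^2$ in the favorable situation, or that $B\ge\sup_{\cY}y^2$. Then
\[
\xi_0(\Lambda)=\min_q\ \E_0\big[w\{(\Lambda-1)(Y-q(X))_++(1-\Lambda^{-1})(q(X)-Y)_+\}\big].
\]
The minimum is attained by the $\Lambda/(1+\Lambda)$ quantile of $Y$ given $X$ and $Z=0$.
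\end{proposition}

HSP maximize the bias over the band without imposing $\E_0(w^*\mid X)=w$. Their design sensitivity is therefore at most $\Lambda^*(0)$, whatever the augmentation.

\begin{example}[Gains Beyond Augmentation]\label{ex}
Take the running example of HSP: $X$ and $\epsilon$ are independent standard normal variables, $\pi(X)=e^X/(1+e^X)$, and $Y=X+\tau Z+\epsilon$. Let $B=50$. If $r$ denotes $Y(0)-g(X)$ centered among the treated, their estimating equation reduces to $\Lambda^2=1+\tau/\E[(r-\tau)_+\mid Z=1]$. By Jensen's inequality the best choice is $r=\epsilon$. Proposition~\ref{prop:msm} gives the equation $(\Lambda-\Lambda^{-1})\,\phi(\Phi^{-1}(\Lambda/(1+\Lambda)))=\tau$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The rounded solutions are as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
$\tau$ & Unaugmented (reported by HSP) & Best augmentation & $\Lambda^*(0)$\\ \hline
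1 & 2.55 & 3.61 & 3.72\\
2 & 7.02 & 15.4 & 20.9\\ \hline
\end{tabular}
\end{center}
The test $p_n$ attains the last column without an outcome model, even if $o(n)$ further regressors are added to the logistic model.
\end{example}

\section{Design Choices That Affect the Optimum}
\subsection{Size of the Propensity Score Model}
A larger model is more likely to be correct. The next result shows what this protection can cost.

\begin{theorem}[Impact of Model Size on Design Sensitivity]\label{thm:size}
In the marginal model, let $\cS=\cY=[0,1]$ and $B=1$. Suppose that the true score satisfies $\pi\le\pi_{\max}<1$, and let $\mu=\E[Y(0)\mid Z=1]$ in the favorable situation. Then, for all $c\ge0$,
\[
(1-e^{-c})\{1-\mu-\xi_0(\Lambda)\}\ \le\ \xi_c(\Lambda)-\xi_0(\Lambda)\ \le\ \frac{3\Lambda\,c}{2\bar\pi(1-\pi_{\max})}.
\]
If $\Lambda^*(0)<\infty$ and $\E(Y\mid Z=1)<1$, then $\Lambda^*(c)<\Lambda^*(0)$ for every $c>0$.
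\end{theorem}

In this setting, with continuous covariates, the sharp design sensitivity is guaranteed exactly when the entropy rate is zero. The linear dependence on $c$ parallels the term $k\log(d)/n$ in confidence intervals for sparse regression (Cai and Guo, 2017).

\paragraph{Remark.} Suppose that some variable $W$ makes $Z$ and $Y$ independent given $(X,W)$, and shares at most $c$ nats with $(Z,Y)$ given $X$. Taking $S=S^*=\Pr(Z=1\mid X,W)$ and $Y(0)=Y(1)=Y$ shows that $\Lambda^*(c)=1$. Thus no robustness can be guaranteed once $c$ exceeds the common information of treatment and outcome given $X$, in the sense of Wyner (1975).

\subsection{Trimming}
The marginal model needs no bound on the weights. The variance-based model is different, because a rare unit with a huge weight inflates the right side of \eqref{eq:vbm}.

\begin{theorem}[Impact of Unbounded Weights on Design Sensitivity]\label{thm:trim}
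Consider the variance-based model with $\cS=[0,1]$, and let $\pi\in\Pi_n$ satisfy $\sup_x\pi(x)=1$. Suppose that $P$ is the observed law of some study that has score $\pi$, satisfies Assumptions \ref{as:1} and \ref{as:2}, and has a nonpositive effect and $\var_0(w^*)<\infty$. Then, for every $R^2>0$, every valid $p$-value has $\Pr(p\le\alpha)\le\alpha$ under $P$.
\end{theorem}

The hypothesis holds in Example~\ref{ex}: take $U=Y(0)=Y(1)=Y$, which gives $w^*=w\exp\{\tau(Y-X)-\tau^2/2\}$. HSP report a design sensitivity of $0.37$ there for $\tau=1$. That value rests on a pointwise asymptotic approximation, and no uniformly valid test attains any positive value. Restricting the population so that the weights have a known bound restores Theorems \ref{thm:ds} and \ref{thm:power}.

\section{Conclusion}
We have extended the estimating equation of HSP from a given estimator to the best valid analysis, allowing for the size of the propensity score model. For fixed models, one test is optimal in design sensitivity and in both error exponents.

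Three limitations remain. We give no efficient algorithm for \eqref{eq:T} and make no claim about its power in moderate samples, so its main use is as a benchmark. For growing models with $c>0$, the optimality of $\Gamma^*(c)$ is a worst-case statement, and a particular sequence of models may permit more. Finally, we have not determined the error exponents for growing models.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.} 14.

Bertsekas, D. P. and S. E. Shreve (1978). \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Ann. Statist.} 45.

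Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma, and V. Syrgkanis (2021). Long story short: Omitted variable bias in causal machine learning. arXiv:2112.13398.

Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory} 59.

Degenne, R. and G. Serr\'e (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Dembo, A. and O. Zeitouni (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

Dorn, J. and K. Guo (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.} 118.

Dorn, J., K. Guo, and N. Kallus (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{J. Amer. Statist. Assoc.} 120.

Heng, S., E. K. Chiu, and H. Kang (2024). Towards robust matched observational studies with general treatment types: Consistency, efficiency, and adaptivity. arXiv:2403.14152.

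Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36.

Huang, M. and S. D. Pimentel (2025). Variance-based sensitivity analysis for weighting estimators results in more informative bounds. \emph{Biometrika} 112.

Huang, M., D. Soriano, and S. D. Pimentel (2023). Design sensitivity and its implications for weighted observational studies. arXiv:2307.00093.

Ram, A. and A. Ramdas (2026). The optimal betting wealth growth rate. arXiv:2604.25280.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika} 91.

Rosenbaum, P. R. (2015). Bahadur efficiency of sensitivity analyses in observational studies. \emph{J. Amer. Statist. Assoc.} 110.

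Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

Talagrand, M. (1987). The Glivenko--Cantelli problem. \emph{Ann. Probab.} 15.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.

Yadlowsky, S., H. Namkoong, S. Basu, J. Duchi, and L. Tian (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. \emph{Ann. Statist.} 50.

Zeitouni, O. and M. Gutman (1991). On universal hypotheses testing via large deviations. \emph{IEEE Trans. Inform. Theory} 37.

Zhang, Y. and Q. Zhao (2022). An average-case sensitivity analysis for unmeasured confounding. arXiv:2211.04697 (revised version).

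Zhao, Q., D. S. Small, and B. B. Bhattacharya (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. \emph{J. R. Stat. Soc. B} 81.
\par}

\appendix
\section{Proofs}
We write $\nu F$ for $\int F\,d\nu$ and treat $*$ as an isolated point. We use two facts about laws on a compact metric space (Dembo and Zeitouni, 1998, Section 6.2).
\begin{itemize}
\item \emph{The Donsker--Varadhan formula.} $\KL(\nu\|\nu')=\sup_g\{\nu g-\log\nu'e^g\}$, where $g$ ranges either over continuous or over bounded Borel functions.
\item \emph{Sanov's upper bound.} The empirical law of $n$ draws from $P$ lies in a weakly closed set $F$ with a probability whose exponential decay rate is at least $\inf_{R\in F}\KL(R\|P)$.
\end{itemize}

\subsection{Lemma \ref{lem:valid} (Validity)}\label{app:valid}
Let $C\subseteq\cS^m$ and $D\subseteq\cS^r$, with $m\ge1$ and $r\ge0$, be products of sets $\cS\cap(a,a')$ with $a,a'$ rational. Let $A$ be the set of $x\in\cX^m$ for which no $\pi\in\Pi_n$ has both $(\pi(x_i))_{i\le m}\in C$ and a range that meets every factor of $D$. Call $(A,C,D)$ an \emph{obstruction}. There are countably many. By Assumption \ref{as:3}, the complement of $A$ is analytic, so $A$ is universally measurable. A list of $m$ ordinary pairs $(x_i,s_i)$ and $r$ pairs $(*,t_k)$ fails to be fittable exactly when $(x,s,t)\in A\times C\times D$ for some obstruction.

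The second admissibility condition thus says that, for every obstruction with $m=n$, either $(X_i)_{i\le n}\notin A$, or $s\notin C$, or some factor of $D$ has probability zero under the law of $S$. The first condition is closed, by Lemma~\ref{lem:compact} below. The set of admissible triples $(\text{data},s,Q)$ is therefore analytic. Its intersection with the Borel set where the supremum in \eqref{eq:T} is below $t$ projects onto $\{T_n<t\}$. So this event is analytic, and hence universally measurable (Bertsekas and Shreve, 1978, Chapter 7).

Under a null study with score $\pi$ and explanation $Q$, the pair $((\pi(X_i))_{i\le n},Q)$ is always admissible. Hence
\[
e^{T_n}\le\sum_{j\ge1}2^{-j}\prod_{i=1}^n\frac{e^{g_j(X_i,\pi(X_i),Z_i,Y_i)}}{Q^+e^{g_j}}.
\]
The right side has mean one, and Markov's inequality finishes the proof. \qed

\subsection{Auxiliary Lemmas}
\begin{lemma}[Compactness]\label{lem:compact}
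The explanations at level $\Gamma$ form a weakly compact set, on which $Q^+$ and $\E_Q[Z\{Y(1)-Y(0)\}]$ are continuous.
\end{lemma}
\begin{proof}
The moment bound gives tightness and uniform integrability of the outcomes. The two conditional mean restrictions are closed, since each says that $S^*-S$ or $Z-S^*$ is orthogonal to all bounded continuous functions of the conditioning variables. The band is a closed set. The second moments and $\E f$ are lower semicontinuous, while $b$ is continuous. Finally, $Y=ZY(1)+(1-Z)Y(0)$ is a continuous function.
\end{proof}

\begin{lemma}[Limits of the Statistic]\label{lem:limit}
Consider data sets of sizes $n_k\to\infty$ with $T_{n_k}/n_k\to t<\infty$. Along a subsequence there are admissible pairs $(s^k,Q_k)$ with the following properties. The laws $Q_k$ converge weakly to a null explanation $Q$. The empirical laws $P_k$ of $(X_i,s_i^k,Z_i,Y_i)$ converge weakly to a law $\tilde P$. Moreover, $\KL(\tilde P\|Q^+)\le t$.
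\end{lemma}
\begin{proof}
Choose pairs that come within $1$ of the infimum in \eqref{eq:T}, and extract limits by compactness. For each $j$,
\[
P_kg_j-\log Q_k^+e^{g_j}\le(T_{n_k}+1+j\log2)/n_k.
\]
Let $k\to\infty$, and then take the supremum over $j$.
\end{proof}

For a null explanation $Q$, write $V=(X,S)$ and fix a version of the conditional law of the other variables given $V$. Choose it so that, for every $v=(x,s)$, the variable $S^*$ has mean $s$ and lies in $[l(s),u(s)]$, and $Z$ is Bernoulli$(S^*)$ given the rest. If $b=0$ under $Q$, then $S^*=S$ almost surely, and we require this at every $v$ too. Call this version the \emph{kernel} of $Q$.

Say that laws $Q_N$ \emph{approach} $Q$ if they have the same kernel, their laws of $S$ converge weakly to that under $Q$, and $Q_NF\to QF$ for each of the four functions
\[
f(S^*,S),\qquad Y(0)^2,\qquad Y(1)^2,\qquad S^*\{Y(1)-Y(0)\}.
\]
Such laws may slightly violate the constraints. The next lemma turns them into exact null studies.

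\begin{lemma}[Repair]\label{lem:repair}
Let $Q_N$ approach a null explanation $Q$, and let $\eta\in(0,1)$. For every large $N$ there is $\eps>0$ with the following property. Suppose that $\pi':\cX\to\cS\cap(0,1)$ is Borel, $X'\in\cX$ is a Borel function of $V$, and $|\pi'(X')-S|\le\eps$ almost surely under $Q_N$. Then there is a study with covariate $X'$ and score $\pi'$ that is null for any model containing $\pi'$. It can be coupled with $Q_N$ so that the two values of $(Z,Y)$ agree with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
\emph{Outcomes.} With probability $\eta/3$, independently of everything else, replace $(Y(0),Y(1))$ by $(y_0,y_1)$. Both second moments now have limits strictly below $B$. If $\E_QS>0$, then $\E[S^*\{Y(1)-Y(0)\}]$ tends to some $-\theta<0$. If $\E_QS=0$, also reset $Y(1)$ to $Y(0)$. This makes the effect zero, and it changes $Y$ with probability at most $Q_NS\to0$.

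\emph{Scores.} Put $S'=\pi'(X')$, and let $\omega$ be a common modulus of continuity of $l$ and $u$. Clip $S^*$ to $[l(S'),u(S')]$, which moves it by at most $\omega(\eps)$. Then move it a $V$-dependent fraction of the way to $l(S')$ or to $u(S')$, so that its mean given $V$ becomes $S'$. Given $V$, this second move has constant sign, so its mean absolute size is at most $\omega(\eps)+\eps$. The result $T'$ satisfies $\E|T'-S^*|\le2\omega(\eps)+\eps$.

Fix $\delta\in(0,\eta/4)$, with $2\delta\sqrt B<\theta$ if $\E_QS>0$. Set $T=(1-\delta)T'+\delta S'$. Then $0<T<1$, the pair $(S',T)$ satisfies the band, and $\E(T\mid V)=S'$.

\emph{Budget.} The function $f_\delta(t,s)=f((1-\delta)t+\delta s,s)$ is finite and continuous on the compact set $[0,1]\times\cS$. Convexity gives $f_\delta\le(1-\delta)f$. Fix $N$ and let $\eps\to0$. Uniformly in $(\pi',X')$,
\[
\E f(T,S')\to Q_Nf_\delta\le(1-\delta)\,Q_Nf,\qquad b(\text{law of }S')\to b(\text{law of $S$ under }Q_N).
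\]
If $b>0$ under $Q$, then $(1-\delta)Qf<b$, so the budget holds for large $N$ and small $\eps$. If $b=0$ under $Q$, then $T'$ is a function of $V$. In that case $T=S'$, and the budget holds trivially.

\emph{Effect.} If $\E_QS>0$, the limit of $\E[T\{Y(1)-Y(0)\}]$ as $\eps\to0$ is at most $\E[S^*\{Y(1)-Y(0)\}]+2\delta\sqrt B$. This is negative for large $N$.

Finally, take $U=(T,Y(0),Y(1))$ and draw the new treatment as Bernoulli$(T)$, using the same uniform variable that generates $Z$. The two treatments differ with probability $\E|T-S^*|\le\delta+2\omega(\eps)+\eps$. The new propensity score is $\E(T\mid X')=\pi'(X')$.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Fix $n$ and the model $\Pi_n$. Let $\varphi\in[0,1]$ be a universally measurable test with mean at most $\alpha$ under every null study, and set $\varphi=0$ on samples that contain $*$. Then $R^n\varphi\le\alpha$ for every $R\in\cN_\Gamma$.
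\end{lemma}
\begin{proof}
We resample from a large sample, a device used by Barber (2020). Write $R=Q^\circ$, where $Q$ is null and $V$ has an imitable law. Draw $V_1,V_2,\dots$ independently from that law. Let $Q_N$ combine the empirical law of $V_1,\dots,V_N$ with the kernel of $Q$.

Three statements hold almost surely. Every initial list is fittable. The laws $Q_N$ approach $Q$, by the strong law. And $(Q_N^\circ)^n\varphi\to R^n\varphi$, because the left side is a V-statistic with the bounded kernel $\E(\varphi\mid V_1,\dots,V_n)$. Fix a sequence for which all three hold.

Fittability supplies $\pi'\in\Pi_n$ and $X'$ as required in Lemma~\ref{lem:repair}, with $X'=X$ unless $X=*$. The coupling gives $(Q_N^\circ)^n\varphi\le\alpha+n\eta$ for large $N$. Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Theorem \ref{thm:ds} (Optimal Design Sensitivity)}
\paragraph{A formula for the information.} Define
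\[
\bar g_j(x,s)=\int e^{g_j(x,s,z,y)}\,P(dz,dy\mid x),\qquad h_j=g_j-\log\bar g_j.
\]
Each $h_j$ is bounded and is Lipschitz in $s$, uniformly in its other arguments, with some constant $L_j$. Let $\tilde P$ be a law of $(X,S,Z,Y)$ under which $(X,Z,Y)\sim P$. Its conditional information is $\cI(\tilde P)=\KL(\tilde P\|\nu)$, where $\nu=\tilde P(dx,ds)P(dz,dy\mid x)$. Since $\nu e^{h_j}=1$, the Donsker--Varadhan formula gives $\tilde Ph_j\le\cI(\tilde P)$. Jensen's inequality gives $\tilde Ph_j\ge\tilde Pg_j-\log\nu e^{g_j}$. Therefore
\begin{equation}\label{eq:info}
\cI(\tilde P)=\sup_j\tilde Ph_j.
\end{equation}

The map $x\mapsto\log\bar g_j(x,\cdot)$ is a bounded Borel map into the separable space $C(\cS)$, so continuous maps approximate it in mean. Choose continuous functions $u_{ja}$ such that $\Delta_{ja}(x)=\sup_s|\log\bar g_j(x,s)-u_{ja}(x,s)|$ has $P\Delta_{ja}\le1/a$, for $a=1,2,\dots$. Comparing $h_j$ with $g_j-u_{ja}$ shows that
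\begin{equation}\label{eq:cont}
P_k\to\tilde P\text{ weakly and }P_k\Delta_{ja}\to P\Delta_{ja}\text{ for all }a\quad\Longrightarrow\quad P_kh_j\to\tilde Ph_j.
\end{equation}
By \eqref{eq:info} and \eqref{eq:cont}, $\cI$ is lower semicontinuous on the explanations with $Q^\circ=P$. The feasible set in \eqref{eq:xi} is thus compact, and it contains the favorable situation. The supremum is attained, so
\begin{equation}\label{eq:iff}
\xi_c(\Gamma)\ge\tau\iff\text{some null explanation at level $\Gamma$ has $Q^\circ=P$ and $\cI(Q)\le c$.}
\end{equation}

\paragraph{Part (a).} Fix $j$ and $\eps>0$, and condition on $X_1,\dots,X_n$. For each fixed vector $s$, the variable $\exp\sum_ih_j(X_i,s_i,Z_i,Y_i)$ has conditional mean one. For large $n$, the vectors $(\pi'(X_i))_{i\le n}$ with $\pi'\in\Pi_n$ have an $\eps$-net with at most $e^{n(c+\eps)}$ elements. Markov's inequality and a union bound give
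\[
\Pr\Big\{\sup_{\pi'\in\Pi_n}\frac1n\sum_ih_j(X_i,\pi'(X_i),Z_i,Y_i)>c+2\eps+L_j\eps\Big\}\le e^{-n\eps}.
\]
By the Borel--Cantelli lemma, almost surely the upper limit of this supremum is at most $c$ for every $j$. Also almost surely, the empirical law of the data converges weakly to $P$, and the sample mean of every $\Delta_{ja}$ converges to $P\Delta_{ja}$. Fix a sample path with these properties.

Since $g_1=0$, we have $T_n\ge-\log2$. If $\liminf T_n/n$ is not positive, then $T_n/n\to0$ along a subsequence. Lemma~\ref{lem:limit} then gives a null explanation $Q$ with $Q^+=\tilde P$, and so $Q^\circ=P$. Each $s^k$ is a limit of vectors $(\pi'(X_i))_{i\le n_k}$ with $\pi'\in\Pi_{n_k}$. Hence \eqref{eq:cont} gives $\tilde Ph_j\le c$ for every $j$, and \eqref{eq:info} gives $\cI(Q)\le c$. By \eqref{eq:iff}, this contradicts $\Gamma<\Gamma^*(c)$.

\paragraph{Part (b).} By \eqref{eq:iff} there is a null explanation with $Q^\circ=P$ and $S=\pi(X)$. The law of $(X,\pi(X))$ is imitable because $\pi\in\Pi_n$. Apply Lemmas \ref{lem:transfer} and \ref{lem:valid}.

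\paragraph{Part (c).} First fix one $\Gamma>\Gamma^*(c)$, and take $Q$ from \eqref{eq:iff}. We use the soft covering argument of Wyner (1975); see also Cuff (2013).

\emph{Step 1: soft covering.} Since $\cI(Q)<\infty$, the law $Q(dz,dy\mid x,s)$ has a density $\ell(x,s,z,y)$ with respect to $P(dz,dy\mid x)$ for almost every $(x,s)$, and $Q^+\log\ell\le c$. By the law of large numbers we can choose $\eps_n\to0$, with $n\eps_n\to\infty$, such that
\[
\beta_n:=(Q^+)^n\Big\{\prod_i\ell(X_i,S_i,Z_i,Y_i)>t_n\Big\}\to0,\qquad\text{where }t_n=e^{n(c+\eps_n)}.
\]
Put $M=\lceil e^{n(c+2\eps_n)}\rceil$. Let the data have law $P^n$. Given the data, draw $S_{mi}\sim Q(ds\mid X_i)$ independently for $m\le M$ and $i\le n$, and set $W_m=\prod_i\ell(X_i,S_{mi},Z_i,Y_i)$.

Conditionally on the data, the $W_m$ are i.i.d.\ with mean one. Split each according to whether $W_m\le t_n$. The lower part has second moment at most $t_n$, and the upper part has overall mean $\beta_n$. Thus
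\begin{equation}\label{eq:soft}
\tfrac12\,\E\Big|\frac1M\sum_mW_m-1\Big|\le\delta_n:=\beta_n+\tfrac12\sqrt{t_n/M}\to0.
\end{equation}

\emph{Step 2: random scores.} Fix $n$. Partition $\cX$ into $N$ Borel cells of equal probability. Give each pair $(m,\text{cell})$ an independent uniform label. Let $\sigma_m(x)$ be the quantile of $Q(ds\mid x)$ at the label of $m$ and the cell containing $x$. Let $Q_{mN}$ be the law that draws $X$ as under $P$, sets $S=\sigma_m(X)$, and then applies the kernel of $Q$.

With probability at least $1-n^2/N$, the points $X_1,\dots,X_n$ fall in distinct cells. On that event the variables $\sigma_m(X_i)$ have the same conditional law as the $S_{mi}$. By \eqref{eq:soft}, the total variation distance
\[
d_N=\Big\|\frac1M\sum_m(Q_{mN}^\circ)^n-P^n\Big\|_{\mathrm{TV}}
\]
has mean at most $\delta_n+n^2/N$ over the labels.

For any $Q$-integrable $F$, the variable $Q_{mN}F$ is a sum of $N$ independent terms, one for each cell, and has mean $QF$. If $F$ is bounded, its variance is $O(1/N)$. Truncation then shows that $Q_{mN}F\to QF$ in probability for every integrable $F$. Since $M$ is fixed, Markov's inequality lets us choose labels, for each large $N$, so that $d_N\le2(\delta_n+n^2/N)$ and $Q_{mN}$ approaches $Q$ for every $m\le M$.

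\emph{Step 3: exact null studies.} Apply Lemma~\ref{lem:repair} with $\eta=n^{-2}$, a large $N\ge n^3$, $X'=X$, and $\pi_m=(1-\eps)\sigma_m+\eps s_0$, where $s_0\in\cS\cap(0,1)$. This yields null studies with scores $\pi_1,\dots,\pi_M$. The uniform mixture of their $n$-sample observed laws is within $2\delta_n+3/n$ of $P^n$. So, in any model containing these scores, the power of a test exceeds its size by at most $2\delta_n+3/n$. Moreover, $\log M=cn+o(n)$.

\emph{Step 4: all levels at once.} Carry out the construction for a sequence $\Gamma_r\downarrow\Gamma^*(c)$. Let $\Pi_n$ consist of $\pi$ and the scores built for $r\le r_n$, where $r_n\to\infty$ so slowly that $\log|\Pi_n|\le cn+o(n)$. Every $\Gamma>\Gamma^*(c)$ exceeds some $\Gamma_r$, and a null study at level $\Gamma_r$ is also null at level $\Gamma$. The claim about $p_n$ follows from Lemma~\ref{lem:valid}. \qed

\subsection{Theorem \ref{thm:power} (Optimal Power of a Sensitivity Analysis)}
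\paragraph{Upper bounds.} Let $R\in\cN_\Gamma$ and $\eps>0$. By Lemma~\ref{lem:transfer}, $p_n'$ is valid under $R$. If $\kappa=\KL(P\|R)<\infty$, then
\[
P^n\Big\{p_n'\le e^{-n(\kappa+2\eps)},\ \prod_i\frac{dP}{dR}\le e^{n(\kappa+\eps)}\Big\}\le e^{-n\eps}.
\]
The Borel--Cantelli lemma and the strong law give $\limsup(-n^{-1}\log p_n')\le\kappa$ almost surely. If $h=\KL(R\|P)<\infty$, then $R$ gives no mass to $*$, and
\[
P^n(p_n'>\alpha)\ge e^{-n(h+\eps)}R^n\Big\{p_n'>\alpha,\ \prod_i\frac{dR}{dP}\le e^{n(h+\eps)}\Big\}\ge e^{-n(h+\eps)}\{1-\alpha-o(1)\}.
\]
Taking minimizing sequences of $R$ proves the inequalities in (a) and (b). They apply to $p_n$ as well.

\paragraph{A likely event.} Enumerate the sets $A$ of the obstructions in Section~\ref{app:valid} as $A_j\subseteq\cX^{m_j}$, listing each infinitely often. Choose $\delta_j>0$ with $2\delta_j^{1/j}\le e^{-2jm_j}$. By outer regularity there is an open set $G_j\supseteq A_j$ such that $(X_1,\dots,X_{m_j})\in G_j\setminus A_j$ with probability at most $\delta_j$.

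Let $U_{nj}$ be the fraction of ordered $m_j$-tuples of distinct sample indices whose covariates lie in $G_j\setminus A_j$, with $U_{nj}=0$ if $n<m_j$. For $n\ge m_j$, put $k=\lfloor n/m_j\rfloor\ge n/(2m_j)$. As in Hoeffding (1963), $kU_{nj}$ is an average over permutations of sums of $k$ independent indicators. Jensen's inequality gives $\E\,\delta_j^{-kU_{nj}}\le2^k$, and so
\[
\Pr(U_{nj}\ge1/j)\le(2\delta_j^{1/j})^k\le e^{-jn}.
\]
The event $\cG_{nJ}=\{U_{nj}<1/j\text{ for all }j\ge J\}$ thus fails with probability at most $2e^{-Jn}$.

\begin{lemma}\label{lem:key}
Fix $J$. In Lemma~\ref{lem:limit}, suppose also that the data sets lie in $\cG_{n_kJ}$ and that their empirical laws converge weakly to a law $P'$ on $\cX\times\{0,1\}\times\bar\cY$. Then $\KL(P'\|R)\le t$ for some $R\in\cN_\Gamma$.
\end{lemma}
\begin{proof}
Let $\rho_k$ and $\rho$ be the laws of $(X,S)$ under $P_k$ and $\tilde P$, and let $\zeta$ be the law of $S$ under $Q$. Take an obstruction $(A,C,D)$ with $\zeta^r(D)>0$. The factors of $D$ are open, so for large $k$ each has positive probability under the law of $S$ in $Q_k$. Admissibility then gives $\rho_k^m(A\times C)=0$.

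Take any $j\ge J$ with $A_j=A$. By the portmanteau theorem, and because tuples with a repeated index have vanishing frequency,
\[
\rho^m(A\times C)\le\liminf_k\rho_k^m(G_j\times C)\le\liminf_kU_{n_kj}\le1/j.
\]
There are arbitrarily large such $j$, so $\rho^m(A\times C)=0$. Thus $\rho^m(A\times C)\,\zeta^r(D)=0$ for every obstruction. Since sublists of fittable lists are fittable, every law that is absolutely continuous with respect to $\rho+\delta_*\otimes\zeta$ is imitable.

By the Lebesgue decomposition, there is a Borel set $E$ with $\rho(E)=1$ on which the law of $(X,S)$ under $Q$ is absolutely continuous with respect to $\rho$. Form $\bar Q$ from $Q$ by replacing $X$ with $*$ whenever $(X,S)\notin E$. This only coarsens $X$, so $\bar Q$ is a null explanation. Its law of $(X,S)$ is imitable. The replacement leaves $\tilde P$ unchanged, so the data processing inequality gives $\KL(P'\|\bar Q^\circ)\le\KL(\tilde P\|Q^+)\le t$.
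\end{proof}

\paragraph{Part (a).} Almost surely, the data lie in $\cG_{n1}$ for all large $n$ and their empirical law converges to $P$. Lemma~\ref{lem:key} gives $\liminf T_n/n\ge K$. Since $-\log p_n=(T_n-\log n)_+$, the upper bound shows that $T_n/n$ and $-n^{-1}\log p_n$ both tend to $K$. When $K$ is finite, Lemma~\ref{lem:key} with $t=K$ also shows that the infimum defining $K$ is attained.

\paragraph{Part (b).} Fix $J$. Let $F_N$ be the weak closure of the empirical laws of all data sets that have size $n\ge N$, lie in $\cG_{nJ}$, and give $p_n>\alpha$. These sets are compact and decreasing. Since $p_n>\alpha$ implies $-\log2\le T_n\le\log(n/\alpha)$, Lemma~\ref{lem:key} with $t=0$ gives $\bigcap_NF_N\subseteq\cN_\Gamma$. Compactness and lower semicontinuity of $\KL(\cdot\|P)$ then yield $\lim_N\inf_{R\in F_N}\KL(R\|P)\ge H$. By Sanov's bound,
\[
\liminf\{-n^{-1}\log\Pr(p_n>\alpha)\}\ge\min\Big\{J,\ \inf_{R\in F_N}\KL(R\|P)\Big\}.
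\]
Let $N\to\infty$ and then $J\to\infty$.

\paragraph{Part (c).} Above $\Gamma_\Pi^*$ we have $P\in\cN_\Gamma$, and Lemmas \ref{lem:transfer} and \ref{lem:valid} apply. Below it, $P\notin\cN_\Gamma$, so $K>0$ by attainment and the power of $p_n$ tends to one. If $H$ were zero, Pinsker's inequality would make $P$ a total variation limit of laws in $\cN_\Gamma$. Lemma~\ref{lem:transfer} would then bound the power by $\alpha$ at every $n$, a contradiction. \qed

\subsection{Theorem \ref{thm:vbm} and Proposition \ref{prop:msm} (Entropy Rate Zero)}
In either model, an explanation with $Q^\circ=P$ and $S=\pi(X)$ has $S^*<1$ and bias $\tau-\tau(Q)=\E_0(dY)$, where $d=\E_0(w^*-w\mid X,Y)$. This function satisfies $d\ge-w$ and $\E_0(d\mid X)=0$. By Jensen's inequality, $w+d$ obeys the sensitivity model whenever $w^*$ does.

Conversely, take any such $d$. Give $Y(0)$, conditionally on $X$ and $Z=1$, the density $1+d/w$ relative to its law given $X$ and $Z=0$. Draw $Y(1)$ from $P(dy\mid X,Z=1)$, independently of $(Z,Y(0))$ given $X$, and put $S^*=\Pr(Z=1\mid X,Y(0))$. Then $w^*=w+d$ and the observed law is $P$. The moment bound is automatic if $B\ge\sup_{\cY}y^2$. In the marginal model, the construction multiplies $\E Y(0)^2$ by at most $\Lambda$ and leaves $\E Y(1)^2$ unchanged. So under the stated hypotheses, $\xi_0$ is the supremum of $\E_0(dY)$ over these functions $d$.

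\paragraph{Proposition \ref{prop:msm}.} We have $\E_0(dY)=\E_0[d(Y-q)]$ and $(\Lambda^{-1}-1)w\le d\le(\Lambda-1)w$, which gives the upper bound. Equality holds at the stated quantile when $d$ takes its largest value above $q$ and its smallest value below $q$. On $\{Y=q\}$, an intermediate value makes $\E_0(d\mid X)=0$. \qed

\paragraph{Theorem \ref{thm:vbm}.} Let $\mathcal D$ be the closed convex set of square-integrable $d(X,Y)$ with $d\ge-w$ and $\E_0(d\mid X)=0$. Put
\[
v(t)=\inf\{\E_0d^2:\ d\in\mathcal D,\ \E_0(dY)\ge t\}.
\]
This function is convex and nondecreasing, with $v(0)=0$. By weak compactness of balls in $L^2$, it is lower semicontinuous and the infimum is attained when finite. By \eqref{eq:vbm}, $\xi_0(R^2)\ge\tau$ if and only if $R^2/(1-R^2)\ge v(\tau)/\var_0(w)$. It remains to compute $v(\tau)$. The Fenchel--Moreau theorem gives
\[
v(\tau)=\sup_{\lambda\ge0}\Big\{2\lambda\tau-\sup_{d\in\mathcal D}\E_0(2\lambda dY-d^2)\Big\}.
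\]
For bounded $q$, put $r=\lambda Y-q(X)$. Every $d\in\mathcal D$ satisfies
\[
\E_0(2\lambda dY-d^2)=\E_0\{r^2-(d-r)^2\}\le\E_0\{r^2-(-r-w)_+^2\},
\]
with equality if $d=\max(r,-w)$. The conditional mean of $\max(r,-w)$ given $X=x$ and $Z=0$ is continuous and nonincreasing in $q(x)$. It is nonnegative at $\lambda\min\cY$ and nonpositive at $\lambda\max\cY$. Its smallest root in that interval defines a bounded Borel $q$ for which $\max(r,-w)\in\mathcal D$. This proves the formula for $a_*^2$.

If we drop the constraint $d\ge-w$, the Cauchy--Schwarz inequality gives the minimum $\tau^2/\sigma^2$, attained only at $d=\tau(Y-m)/\sigma^2$. This proves the second inequality and the condition for strictness. For the first, $\var_0(Y-g)\{1-\mathrm{cor}(w,Y-g\mid Z=0)^2\}$ is the mean squared error of a predictor of $Y$ of the form $g+\beta_0+\beta_1w$. That predictor is a function of $X$, so the error is at least $\sigma^2$. \qed

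\subsection{Theorem \ref{thm:size} (Impact of Model Size)}
\paragraph{Lower bound.} Start from an explanation that attains $\xi_0$. Mark each treated unit independently with probability $\eta=1-e^{-c}$. For marked units set $S=S^*=Y(0)=1$. For all others, multiply the odds of both $S$ and $S^*$ by $1-\eta$. By Bayes' rule, this is an explanation at level $\Lambda$ with observed law $P$.

The new $S$ is a function of $X$ and the mark. So $\cI$ is at most the mean divergence of the law of the mark given $(X,Z,Y)$ from Bernoulli$(\eta)$. This mean is $-(1-\bar\pi)\log(1-\eta)\le c$. The bias is $(1-\eta)(\mu+\xi_0)+\eta-\mu$, as required.

\paragraph{Upper bound.} Let $Q$ be feasible in \eqref{eq:xi}. With $q$ the quantile in Proposition~\ref{prop:msm}, put
\[
G=q+\Lambda(Y-q)_+-\Lambda^{-1}(q-Y)_+,\qquad\text{so that }\E_0(wG)=\mu+\xi_0.
\]
Condition throughout on $X=x$, and write $\pi=\pi(x)$. As $Y$ ranges over $[0,1]$, $G$ ranges over an interval of length at most $\Lambda$ whose upper end is at least $1$. Let $\psi(s)=\E(G\mid S=s,Z=0)$ for $s<1$, and let $\psi(1)$ be that upper end. The bound in the proof of Proposition~\ref{prop:msm}, applied given $S=s$, shows that $\E(Y(0)\mid S=s,Z=1)\le\psi(s)$ for $0<s<1$. The same is trivially true for $s=1$.

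Let $\nu_z$ be the law of $S$ given $Z=z$, and put $\psi^\circ=\psi-\nu_0\psi$. The bias of $Q$ exceeds $\xi_0$ by at most the average over $X$ of $\pi\,(\nu_1-\nu_0)\psi^\circ/\bar\pi$. Let $h^2=\int(\sqrt{d\nu_1}-\sqrt{d\nu_0})^2$. The identity $a-a'=(\sqrt a-\sqrt{a'})^2+2\sqrt{a'}(\sqrt a-\sqrt{a'})$ gives
\[
(\nu_1-\nu_0)\psi^\circ\le\Lambda h^2+2h\{\nu_0(\psi^\circ)^2\}^{1/2}.
\]

Let $I_1$ be the information between $S$ and $Z$, and let $I_2$ be the information between $S$ and $Y$ given $Z$, both at $X=x$. Because $\KL$ dominates squared Hellinger distance, the triangle inequality gives $I_1\ge\pi(1-\pi)h^2$. Pinsker's inequality gives $(1-\pi)\,\nu_0(\psi^\circ)^2\le\Lambda^2I_2/2$. Hence
\[
\pi\,(\nu_1-\nu_0)\psi^\circ\le\frac{\Lambda(I_1+\sqrt{2I_1I_2})}{1-\pi}\le\frac{3\Lambda(I_1+I_2)}{2(1-\pi_{\max})}.
\]
By the chain rule, the average of $I_1+I_2$ over $X$ is $\cI(Q)\le c$.

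\paragraph{Strictness.} We may restrict $q$ to $[0,1]$ in Proposition~\ref{prop:msm}, so $\xi_0$ is Lipschitz in $\Lambda$, with $\xi_0(1)=0$. Thus $\Lambda^*(0)>1$ and $\xi_0(\Lambda^*(0))=\tau$. At that point, $1-\mu-\xi_0=1-\E(Y\mid Z=1)>0$. By the lower bound and continuity, $\xi_c(\Lambda)>\tau$ for some $\Lambda<\Lambda^*(0)$. \qed

\subsection{Theorem \ref{thm:trim} (Impact of Unbounded Weights)}
Mix the given study, with weight $1-\eta$, with one in which $X=x$, $S^*=\pi(x)$ and $Y(0)=Y(1)=y_0$. Include the mixture label in $U$. The mixture has score $\pi$, satisfies Assumptions \ref{as:1} and \ref{as:2}, and has a nonpositive effect. In the notation of \eqref{eq:vbmfb}, $\E f$ is finite and does not depend on $x$, whereas
\[
b\ge\frac{R^2}{1-R^2}\left\{\frac{\eta\,\pi(x)^2}{1-\pi(x)}-\frac1{(1-\eta)(1-\bar\pi)}\right\}.
\]
For $\pi(x)$ close enough to $1$, the mixture is therefore a null study. Its observed law is within $\eta$ of $P$ in total variation. So $P^n(p\le\alpha)\le\alpha+n\eta$ for every $\eta>0$. \qed

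\end{document}
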